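# A Minimax Approach to Estimating Vector-Valued Bivariate Lorenz Surfaces: Rates and a Root-$n$ Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector-valued bivariate Lorenz surface (VBLS) of Shifna and Sunoj records the inequality of one variable in the subpopulations where another exceeds a quantile. Its empirical version is known to be pointwise consistent. We determine how far this can be improved over the non-negative absolutely continuous laws with finite means and a given first marginal. For every such marginal, we bound the risks of the empirical surface and the empirical bivariate Gini index by comparing the share of the richest with that of the poorest. When the marginal Lorenz curve satisfies a doubling condition, no estimator improves these bounds by more than a factor depending on the marginal. For the surface, this lower bound concerns subpopulations of probability at most $1/4$. Without any doubling condition, the index is root-$n$ estimable under every law in the class if and only if an explicit series converges. For a bounded variable $X_1$, the criterion is $E(1/X_1)<\infty$. It fails for uniform, exponential and Lomax marginals, whose minimax rates we compute.

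## 1. Introduction

The Lorenz curve describes how a total is shared within a population. For a non-negative variable with quantile function $Q$ and finite mean $\mu>0$, the curve in the form given by Gastwirth (1971) and the associated Gini index are
$$L(u)=\frac1\mu\int_0^uQ(p)\,dp,\qquad G=1-2\int_0^1L(u)\,du.$$

For one variable, the difficulty of estimating $G$ is governed by the upper tail. The empirical index is asymptotically normal when the variance is finite (Hoeffding, 1948), and Goldie (1977) proved limit theorems for the whole curve. Fontanari et al. (2018) studied stable limits under infinite variance. The preprint arXiv:2612.17959 shows that finite variance is necessary for regular nonparametric estimation.

For two variables, Shifna and Sunoj (2026) introduced the VBLS $(L_{12},L_{21})$. Here $L_{12}(\cdot,u_2)$ is the Lorenz curve of $X_1$ given $X_2>Q_2(u_2)$, and its bivariate Gini index is
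$$G_{12}=1-2\int_0^1\!\!\int_0^1L_{12}(u_1,u_2)\,du_1\,du_2 .$$
Their Theorem 6.1 gives pointwise strong consistency of an empirical estimator, without a rate. Hou and Wang (2021) and Wang et al. (2023) obtained limit theorems under the same kind of conditioning, but for a different, unnormalized tail Gini functional and under assumptions on the joint tail.

The VBLS poses a further difficulty, because each subpopulation is normalized by its own total. If large values of $X_2$ mostly select the poor, a few rich individuals can control that total even when $X_1$ is bounded. The present study measures this effect. We obtain upper bounds for every marginal, matching lower bounds under a doubling condition, and a criterion for root-$n$ estimation that needs no such condition. We treat $L_{12}$ and $G_{12}$, and the other component follows by interchanging the variables.

The general tools are classical. We use Le Cam's two-point method (Tsybakov, 2009) and a truncation familiar from interpolation theory (Holmstedt, 1970). The link between rates and the continuity or differentiability of a functional is developed in Donoho and Liu (1991) and van der Vaart (1991).

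Section 2 defines the quantities that determine the rates. Sections 3 and 4 treat the surface and the Gini index. Section 5 characterizes root-$n$ estimability, and Section 6 applies the results to standard income and loss models.

## 2. Tail share ratio

Fix an absolutely continuous distribution function $F$ on $(0,\infty)$ with finite mean. Let $\mathcal P(F)$ be the class of laws of non-negative absolutely continuous vectors $(X_1,X_2)$ with finite means and $X_1\sim F$. Estimators use $n$ independent observations and may depend on $F$. The copula and the second marginal are unknown. We write $C$ for absolute constants and $c_F$ for positive constants depending only on $F$.

Write $X=X_1$, which we call income, and put $U=F(X)$ and $W=1-F_2(X_2)$. Both $U$ and $W$ are uniform. By scale invariance we assume $EX=1$. Let $Q$ and $L$ be the quantile function and Lorenz curve of $F$. The share of the richest fraction $\eta$ is
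$$T(\eta)=1-L(1-\eta)=\int_0^\infty\min\{\eta,\bar F(x)\}\,dx .$$
The function $L$ is convex, $T$ is concave, and $L(u)\le u\le T(u)$. For every event $H$,
$$L(P(H))\le E[X;H]\le T(P(H)).\tag{2.1}$$

**Definition 2.1.** The *tail share ratio* of $F$ and its average are
$$\theta(\eta,\delta)=\min\Big\{1,\frac{T(\eta)}{L(\delta)}\Big\},\qquad \omega(\eta)=\int_0^1\theta(\eta,\delta)\,d\delta .$$
We put
$$\omega_k=\omega(1/k),\qquad r_n=\Big(\frac1n\sum_{k=1}^n\omega_k^2\Big)^{1/2}.$$

Thus $\theta(\eta,\delta)\ge\min(1,\eta/\delta)$ and $\eta\le T(\eta)\le\omega(\eta)\le1$. Since $\omega_1=1$ and $\omega_k\downarrow0$, we have $n^{-1/2}\le r_n\to0$.

**Definition 2.2.** The marginal $F$ is *doubling* if there is $\kappa$ such that $L(2u)\le\kappa L(u)$ for $0<u\le1/2$.

**Example 2.1.** If $L(u)\asymp u^\alpha$, then $F$ is doubling. Splitting the integral at $L(\delta)=T(\eta)$ gives
$$\omega\asymp T^{1/\alpha}\quad(\alpha>1),\qquad \omega\asymp T\log(e/T)\quad(\alpha=1).\tag{2.2}$$

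Let $\nu$ be a measure on $(0,\infty)$ with finite mass $N>0$, finite first moment $M$ and tail function $\bar\nu(x)=\nu((x,\infty))$. If $L_\nu$ is the Lorenz curve of $\nu/N$, then
$$h(\nu):=2\int_0^1L_\nu=\frac{A}{NM},\qquad A=\iint\min(x,x')\,d\nu\,d\nu=\int_0^\infty\bar\nu^2 .\tag{2.3}$$
Put $\nu_\delta=P(X\in\cdot\,,W<\delta)$. Then
$$L_{12}(\cdot,1-\delta)=L_{\nu_\delta},\qquad 1-G_{12}=\int_0^1h(\nu_\delta)\,d\delta .$$

The estimator $\hat L_{12}(\cdot,1-\delta)$ of Shifna and Sunoj is the Lorenz curve of the $\lfloor n\delta\rfloor$ incomes with the largest values of $X_2$. When this subsample is empty we use the egalitarian line. Substituting $\hat L_{12}$ into the definition of $G_{12}$ gives $\hat G_{12}$. Neither estimator uses $F$.

We record two standard tools.

**Lemma 2.1.** *Suppose $\chi^2(P',P)=\int(dP'/dP-1)^2dP\le1/(2n)$. Then the $n$-fold product laws are within $1/2$ in total variation. Every estimator of a real functional $\psi$ has mean absolute error at least $|\psi(P)-\psi(P')|/4$ under one of the two laws.*

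*Proof.* The Kullback–Leibler divergence of the products is at most $n\chi^2\le1/2$, so Pinsker's inequality gives the first claim. For the second, integrate the triangle inequality against the minimum of the two product laws, which has mass at least $1/2$. ∎

**Lemma 2.2.** *Let $Z$ be a function of $(X,W)$ with $E[|Z|;H]\le\tau(P(H))$ for all events $H$, where $\tau$ is finite and non-decreasing. Let $D$ be the centred mean of $m$ independent copies of $Z$, and put $s^2=m^{-1}\sum_{k\le m}\tau(1/k)^2$. Then*
$$E|D|\le3s,\qquad E\min(|D|,D^2)\le4\tau(1/m)+4s^2,\qquad EZ^2\le\sum_{k\ge1}\tau(1/k)^2 .$$

*Proof.* The decreasing rearrangement $z$ of $|Z|$ satisfies $\eta z(\eta)\le\tau(\eta)$. Hence
$$\int_{1/m}^1z^2\le\int_1^m\tau(1/x)^2dx\le ms^2 .$$
Letting $m\to\infty$ gives the third claim.

Now split $Z$ along an event of probability $1/m$ on which $|Z|$ is largest. This gives $D=D'+D''$ with $E|D'|\le2\tau(1/m)\le2s$ and $ED''^2\le s^2$. The first two claims follow, using $\min(|D|,D^2)\le2|D'|+4D''^2$. ∎

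## 3. Minimax estimation of the VBLS

**Theorem 3.1.** *For every $F$, every $P\in\mathcal P(F)$, $n\ge1$ and $0<\delta<1$,*
$$E\sup_{0<u_2\le1-\delta}\ \sup_{u_1}|\hat L_{12}(u_1,u_2)-L_{12}(u_1,u_2)|\le C\,\theta\big(\sqrt{\delta/n},\,\delta\big).$$

*Proof.* Put $\eta=\sqrt{\delta/n}$. If $n\delta<1$, then $\theta(\eta,\delta)=1$ and there is nothing to prove. Assume $n\delta\ge1$, so that $1/n\le\eta$. With $P_n$ the empirical measure, let
$$\Delta=\sup_{\delta\le d<1}\ \sup_{x\ge0}\ d^{-1}|(P_n-P)(X>x,W<d)|.$$
For quadrants contained in a set of probability $p$, the Vapnik–Chervonenkis maximal inequality gives $E\sup|P_n-P|\le C\sqrt{p/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Summing over the ranges $2^j\delta\le d<2^{j+1}\delta$ yields $\delta\,E\Delta\le C\eta$.

Fix $d\in[\delta,1)$ and $k=\lfloor nd\rfloor$. Let $\lambda_d$ put mass $d/k\le2/n$ on each of the $k$ incomes with the smallest $W_i$. Replacing these masses by $1/n$ changes the tail function by at most $1/n$. Replacing the index set by $\{i:W_i<d\}$ then changes it by at most $1/n+\Delta d$, because the two index sets are nested. Therefore
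$$|\bar\lambda_d-\bar\nu_d|\le\min\{2/n+2\Delta d,\ 2\bar F_n+\bar F\},$$
where $\bar F_n$ is the empirical survival function of $X$.

The measures $\lambda_d$ and $\nu_d$ have equal mass, so $\int|\bar\lambda_d-\bar\nu_d|$ is the $L^1$ distance between their quantile functions. Their Lorenz curves therefore differ by at most twice this integral divided by the first moment of $\nu_d$. That moment is at least $L(d)\ge(d/\delta)L(\delta)$. Hence, simultaneously for all $d\ge\delta$,
$$\sup|L_{\lambda_d}-L_{\nu_d}|\le\frac2{L(\delta)}\int_0^\infty\min\{2/n+2\Delta\delta,\ 2\bar F_n+\bar F\}\,dx .$$
The expected value of the last integral is at most $\int\min(C\eta,3\bar F)\le CT(\eta)$. The error is also at most $1$, which completes the proof. ∎

**Theorem 3.2.** *Let $F$ be doubling, $n\ge1$ and $0<\delta\le1/4$. Every estimator $\tilde L$ of the section $L_{12}(\cdot,1-\delta)$ satisfies*
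$$\sup_{P\in\mathcal P(F)}E\sup_{u_1}|\tilde L(u_1)-L_{12}(u_1,1-\delta)|\ge c_F\,\theta\big(\sqrt{\delta/n},\,\delta\big).$$

*Proof.* Put $\beta=1-Q(1/2)/Q(3/4)\in(0,1)$. Let $\eta$ be the largest number not exceeding $\frac12\sqrt{\delta/n}$ for which
$$t:=2T(\eta)/L(2\delta)\le\beta/2 .$$
Then $\eta\le T(\eta)\le t\delta\le\delta/2$. Concavity of $T$ and doubling give $t\ge\frac{\beta}{2\kappa}\theta(\sqrt{\delta/n},\delta)$.

Assign each individual with $U<2\delta$ to class 2 with probability $p$. Assign those with $U>1-\eta$ to class 1, and everyone else to class 0. Let $X_2$ be the class number plus an independent uniform variable on $(0,1)$. The choices $p=1/2$ and $p=(\delta-\eta)/(2\delta)$ give laws $P,P'\in\mathcal P(F)$ with
$$\chi^2(P',P)=2\eta^2/\delta\le1/(2n).$$

Under $P$, the subpopulation $\{W<\delta\}$ is class 2 and has income $L(2\delta)/2$. Its richest members of total mass $\eta$ hold at most $\eta Q(1/2)\le(1-\beta)T(\eta)$. Their share is thus at most $(1-\beta)t$.

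Under $P'$, the subpopulation consists of classes 2 and 1. Its richest members of mass $\eta$ form class 1, and their share is at least $t/(1+t)\ge t-t^2$.

The two values of $L_{12}(1-\eta/\delta,1-\delta)$ therefore differ by at least $\beta t/2$. Lemma 2.1 gives the result. ∎

Consequently, for doubling $F$ and $\delta_n\le1/4$, the minimax risk in supremum norm over $u_2\le1-\delta_n$ tends to zero if and only if
$$T\big(\sqrt{\delta_n/n}\big)=o(L(\delta_n)).\tag{3.1}$$

## 4. Minimax estimation of the bivariate Gini index

### 4.1. Upper bound

**Theorem 4.1.** *For every $F$, every $P\in\mathcal P(F)$ and $n\ge2$, we have $E|\hat G_{12}-G_{12}|\le Cr_n$.*

*Proof.* We first linearize at a fixed $\delta$. Write $\nu=\nu_\delta$ and $h=h(\nu)$, and let $M\ge L(\delta)$ be the first moment of $\nu$. Define
$$Z_1=\frac{2\cdot1\{W<\delta\}}{\delta M}\int_0^X\bar\nu,\qquad Z_2=\frac{1\{W<\delta\}}\delta,\qquad Z_3=\frac{X1\{W<\delta\}}M .$$
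Their means are $2h$, $1$ and $1$, and $0\le Z_1\le2Z_2$. By (2.1), both $E[Z_2;H]$ and $E[Z_3;H]$ are at most $\theta(P(H),\delta)$. Hence $\phi_\delta=Z_1-h(Z_2+Z_3)$ has mean zero, and
$$E[|\phi_\delta|;H]\le3\theta(P(H),\delta).\tag{4.1}$$

Take $m=n-1$ observations. Let $\lambda$ put mass $1/m$ on each income with $W_j<\delta$, and put $\hat h=h(\lambda)$, with $\hat h=1$ if $\lambda=0$. Let $D_1,D_2,D_3$ be the centred sample means of $Z_1,Z_2,Z_3$. By (2.3),
$$\hat h(1+D_2)(1+D_3)=h+D_1+q,\qquad q=\frac1{\delta M}\int(\bar\lambda-\bar\nu)^2 .$$
This also holds when $\lambda=0$, as both sides vanish. Subtracting the sample mean of $\phi_\delta$ from $\hat h-h$ leaves the remainder
$$\rho=q-(\hat h-h)(D_2+D_3)-\hat hD_2D_3 .$$

Put $\Sigma=|D_1|+|D_2|+|D_3|$. If $\Sigma\le1$, then $|\hat h-h|\le q+2\Sigma$, and so $|\rho|\le2q+3\Sigma^2$. In all cases $|\rho|\le1+\Sigma$, because $h,\hat h\in[0,1]$. Together these give
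$$|\rho|\le2\min(1,q)+3\min(\Sigma,\Sigma^2).$$
Since $\operatorname{Var}\bar\lambda(x)\le\bar\nu(x)/m$, we have $Eq\le1/(m\delta)$, and hence $E\min(1,q)\le\theta(1/m,\delta)$. Lemma 2.2, applied to each $D_i$, now yields
$$E|\rho|\le\frac Cm\sum_{k\le m}\theta(1/k,\delta).\tag{4.2}$$

Next we combine the values of $\delta$. As $i$ varies, the sets $\{j:W_j<W_i\}$ run through the subsamples of sizes $0,\dots,n-1$ used in $\hat G_{12}$, each of which has weight $1/n$. Apply the linearization at $\delta=W_i$ to the other $n-1$ observations. With
$$\Phi_n(\varepsilon)=\frac1{n(n-1)}\sum_{i\ne j}1\{W_i<\varepsilon\}\,\phi_{W_i}(X_j,W_j),$$
we obtain
$$G_{12}-\hat G_{12}=\frac1n\sum_i\{h(\nu_{W_i})-Eh(\nu_W)\}+\Phi_n(1)+\rho_n,\qquad E|\rho_n|\le\frac Cn\sum_{k\le n}\omega_k .\tag{4.3}$$
The last bound is the integral of (4.2), since $W_i$ is uniform and independent of the other observations.

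The statistic $\Phi_n(\varepsilon)$ is the average, over index sets $I$ of size $l=\lfloor n/2\rfloor$, of the corresponding means over $i\in I$ and $j\notin I$. Condition on $(W_i)_{i\in I}$. By (4.1), Lemma 2.2 applies to the remaining $n-l$ observations with
$$\tau(\eta)=\frac3l\sum_{i\in I}1\{W_i<\varepsilon\}\,\theta(\eta,W_i).$$
We have $E\tau(1/k)^2\le9\{\min(\varepsilon,\omega_k)^2+\omega_k/l\}$. Jensen's inequality therefore gives
$$\big(E|\Phi_n(\varepsilon)|\big)^2\le\frac Cn\sum_{k\le n}\Big\{\min(\varepsilon,\omega_k)^2+\frac{\omega_k}n\Big\}.\tag{4.4}$$

Finally, $\omega_k\ge1/n$ for $k\le n$, while $n^{-1}\sum_{k\le n}\omega_k\le r_n$ and $n^{-1/2}\le r_n$. So each of the three terms in (4.3) has absolute mean at most $Cr_n$. ∎

### 4.2. Lower bound

We construct laws under which the subpopulations $\{W<\delta\}$ contain both poor and rich individuals, with comparable total incomes, at all small scales at once.

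Let $B\subset(0,1/2)$ be a Borel set of Lebesgue measure $b>0$. When $U\in B$, let $R$ be the measure of $B\cap(0,U)$. Define
$$L_B(u)=E[X;\,U\in B,\ R<u],\qquad0\le u\le b .$$
This is the income of the poorest mass $u$ among those with ranks in $B$. It is convex and satisfies $L_B(u)\le\min\{uQ(1/2),1/2\}$. Put
$$\omega_B(\eta)=\int_0^b\frac{L_B(u/4)}{L_B(u)}\min\Big\{1,\frac{T(\eta)}{L_B(u)}\Big\}\,du .$$
Then $\omega_B(\eta)=\int_0^\eta\omega_B'$, where
$$\omega_B'(s)=T'(s)\int_0^b\frac{L_B(u/4)}{L_B(u)^2}\,1\{T(s)<L_B(u)\}\,du\tag{4.5}$$
is non-increasing and vanishes for $s\ge1/2$.

**Definition 4.1.** Let $\Xi=\{\xi\in L^2(0,1/2):0\le\xi\le1/4\}$, with the $L^2$ norm $\|\cdot\|$. Put $S=1-U$. Given $\xi\in\Xi$, an individual with $S<1/2$ is *promoted* with probability $1/2+\xi(S)$. With $V$ independent and uniform on $(1,2)$, set
$$Y=\begin{cases}VL_B(R)&\text{if }U\in B,\\ VT(S)/2&\text{if the individual is promoted},\\ 1+V&\text{otherwise.}\end{cases}$$
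Let $P_\xi$ be the law of $(X,3-Y)$, and let $G(\xi)$ be its index $G_{12}$.

Given $X$, the variable $Y$ has a density on $(0,3)$, so $P_\xi\in\mathcal P(F)$. Only the promotion probabilities depend on $\xi$, and they lie in $[1/2,3/4]$. Hence $\chi^2(P_{\xi'},P_\xi)\le8\|\xi'-\xi\|^2$, and
$$\text{Lemma 2.1 applies whenever }\ \|\xi'-\xi\|\le\frac1{4\sqrt n}.\tag{4.6}$$

**Theorem 4.2.** *For every $F$ and $B$, if $\zeta\ge0$ and $\xi,\xi+\zeta\in\Xi$, then*
$$G(\xi+\zeta)-G(\xi)\ge\frac1{432}\int\zeta\,\omega_B'-9\|\zeta\| .$$

*Proof.* Work under $P_{\xi+t\zeta}$ for $0\le t\le1$, and denote $t$-derivatives by dots. Let $N(y),M(y),A(y),h(y)$ be the quantities in (2.3) for the measure $P(X\in\cdot\,,Y<y)$. Then $N(Y)$ is uniform and $1-G=Eh(Y)$.

Put $w_y(s)=P(Y<y\mid S=s)$. It does not depend on $t$ for $s>1/2$. For $s<1/2$,
$$\dot w_y(s)=\zeta(s)\{P(VT(s)/2<y)-P(1+V<y)\}.$$
Thus $0\le\dot w_y\le2\zeta w_y$, and $\dot w_y(s)=\zeta(s)$ when $T(s)\le y\le1$. In particular, the logarithmic derivatives of $N$, $M$ and $A$ are bounded, which justifies differentiation under the expectation.

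From (2.3) we have $\dot A\le2\dot NM$. The Cauchy–Schwarz inequality gives $0\le\dot N\le2\|\zeta\|\sqrt N$. Therefore
$$\dot h\le\frac{2\dot N}N-\frac{h\dot M}M\le\frac{4\|\zeta\|}{\sqrt N}-\frac{h\dot M}M .$$
Since $0\le h\le1$, the change in the law of $Y$ contributes at most $\int\zeta\le\|\zeta\|$ to the derivative of $Eh(Y)$. As $EN(Y)^{-1/2}=2$, it follows that
$$\dot G\ge E\Big[\frac{h\dot M}M(Y)\Big]-9\|\zeta\| .\tag{4.7}$$

The integrand in (4.7) is non-negative, so we may keep only the event $U\in B$. On this event $R$ is distributed as Lebesgue measure on $(0,b)$. If $R=u$, then $Y$ takes a value $y$ with $L_B(u)<y<2L_B(u)\le1$. For such $y$, the subpopulation $\{Y<y\}$ has three properties.

1. Its members with ranks in $B$ have $L_B(R)<2L_B(u)$. Their income is at most $2L_B(u)$, and by convexity their mass is at most $2u$.
2. Its other members are promoted and have $T(S)<4L_B(u)$. Their income is at most $4L_B(u)$. Their mass is at most $4u$, because $T(S)\ge SQ(1/2)$.
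3. It contains everyone with rank in $B$ and $R\le u/2$, because $2L_B(u/2)\le L_B(u)$.

Hence $N(y)\le6u$, $M(y)\le6L_B(u)$ and $A(y)\ge2\int_0^{u/2}L_B\ge\frac u2L_B(u/4)$. It follows that
$$\frac{h(y)}{M(y)}\ge\frac{L_B(u/4)}{432\,L_B(u)^2},\qquad \dot M(y)\ge\int\zeta(s)T'(s)1\{T(s)<L_B(u)\}\,ds .$$
Integrate the product over $u$, use (4.5) in (4.7), and integrate over $t$. ∎

**Theorem 4.3.** *If $F$ is doubling, then for all $n\ge2$,*
$$c_F\,r_n\le\inf_{\tilde G}\ \sup_{P\in\mathcal P(F)}E|\tilde G-G_{12}|\le C\,r_n .$$

*Proof.* Denote the minimax risk by $\mathcal R_n$. The upper bound is Theorem 4.1.

Take $B=(0,1/2)$. Since $\theta$ is non-increasing in its second argument, doubling gives $\omega_B\ge\omega/(2\kappa^2)$. By concavity, $\omega_B(1/(2k))\ge\omega_k/(4\kappa^2)$. Choose $\xi=0$ and
$$\zeta=\frac1{8nr_n}\sum_{k\le n}\omega_k\,1_{(0,\,1/(2k))}.$$
The Cauchy–Schwarz inequality gives $\zeta\le1/8$. Hardy's inequality, in the form $\sum_{j,k}a_ja_k/\max(j,k)\le4\sum_ka_k^2$, gives $\|\zeta\|^2\le1/(32n)$. Moreover,
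$$\int\zeta\,\omega_B'=\frac1{8nr_n}\sum_{k\le n}\omega_k\,\omega_B\Big(\frac1{2k}\Big)\ge\frac{r_n}{32\kappa^2}.$$
Theorem 4.2 and (4.6) yield $\mathcal R_n\ge c_Fr_n-n^{-1/2}$. It therefore suffices to prove $\mathcal R_n\ge c_Fn^{-1/2}$.

Put $h_0=h(F)\le1$ and $\iota(x)=2E\min(x,X)-h_0(1+x)$. On $(0,Q(1/2))$ we have $\iota'=2\bar F-h_0>0$. So there is a bounded interval $J$ with $a=\int_J\iota\,dF\ne0$. By (2.3),
$$h\big((1-t1_J)F\big)=h_0-at+O(t^2).$$

Select each individual with $X\in J$ with probability $\varepsilon$. Draw $X_2$ uniformly from $(0,1)$ for the selected and from $(1,2)$ for the rest. Every $\nu_\delta$ is then proportional to $(1-t1_J)F$ for some $t\in[0,\varepsilon]$, with $t=\varepsilon$ when $\delta\le1-\varepsilon$. Hence $1-G_{12}=h_0-a\varepsilon+O(\varepsilon^2)$.

We can thus fix $0<\varepsilon_1<\varepsilon_2<1/2$ that give different indices. Divide $[\varepsilon_1,\varepsilon_2]$ into $\lceil\sqrt{n/\varepsilon_1}\rceil$ equal parts. Laws at consecutive endpoints have $\chi^2\le1/(2n)$, and for some consecutive pair the indices differ by at least $c_Fn^{-1/2}$. Lemma 2.1 completes the proof. ∎

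## 5. Characterizations

The results of this section require no doubling condition. We first show that divergence of $\sum\omega_k^2$ is always detected by a suitable set $B$.

**Theorem 5.1.** *If $\sum_k\omega_k^2=\infty$, then $\omega_B'\notin L^2(0,1/2)$ for some Borel set $B\subset(0,1/2)$ of positive measure.*

*Proof.* Write $[f]^2=\int_0^1f(\eta)^2\eta^{-2}d\eta$. The assumption gives $[\omega]=\infty$. By Hardy's inequality $[\omega_B]\le2\|\omega_B'\|$, so it suffices to find $B$ with $[\omega_B]=\infty$. Call $j\ge1$ *regular* if $L(8^{-j-1})\ge2^{-8}L(8^{-j})$.

(i) Suppose infinitely many $j$ are regular. Take $B=(0,1/2)$, and put
$$e_j(\eta)=8^{-j}\theta(\eta,8^{-j}),\qquad g=\sum_{j\text{ regular}}e_j .$$
Monotonicity gives $\omega\le7\sum_je_j$. If $j$ is regular and $8^{-j}/2\le u\le8^{-j}$, then $L(u/4)\ge2^{-8}L(u)$. Hence $g\le2^9\omega_B$.

If $j$ is not regular, concavity of $T$ gives $e_j(\eta)\le8e_{j+1}(2^{-8}\eta)$. Iterating up to the next regular index, we obtain
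$$\sum_je_j(\eta)\le\sum_{i\ge0}8^i\,g(2^{-8i}\eta).$$
A change of variable shows that $[g(2^{-8i}\,\cdot)]\le16^{-i}[g]$. Thus $[\omega]\le14[g]$, and so $[\omega_B]=\infty$.

(ii) Suppose only finitely many $j$ are regular. Then $L(8^{-j})=O(2^{-8j})$. Put $p_m=P(2^{-m-1}<X\le2^{-m})$. The sequence $2^mp_m$ is unbounded, since otherwise $F(x)=O(x)$ near zero and $L(u)\ge c_Fu^2$.

Choose a subsequence along which $2^mp_m\to\infty$, $F(2^{-m})<1/2$, and each $p_m$ is at least 17 times the next. Let $B$ consist of the ranks of these income bands. Below any chosen band $m$, the other chosen bands have total mass at most $p_m/16$. For $p_m/2\le u\le p_m$, it follows that
$$L_B(u)\le2^{-m}p_m,\qquad L_B(u/4)\ge2^{-m}p_m/32 .$$
Hence $\omega_B(\eta)\ge p_m/64$ for $\eta\ge2^{-m}p_m$. This gives $[\omega_B]^2\ge(2^mp_m-1)/64^2$, which tends to infinity along the subsequence. ∎

**Theorem 5.2.** *Let $F$ be any absolutely continuous law on $(0,\infty)$ with finite mean. The following are equivalent.*

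(i) *$\sum_{k\ge1}\omega_k^2<\infty$.*

(ii) *Under every $P\in\mathcal P(F)$, $\sqrt n(\hat G_{12}-G_{12})$ converges in law to a centred, possibly degenerate, normal distribution.*

(iii) *There are estimators $\tilde G_n$ such that $\sqrt n(\tilde G_n-G_{12})$ is bounded in probability under every $P\in\mathcal P(F)$.*

*Proof.* Assume (i). Then $\sum_{k\le n}\omega_k=o(\sqrt n)$, so $\sqrt n\,E|\rho_n|\to0$ in (4.3). By (4.4) and dominated convergence,
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\sqrt n\,E|\Phi_n(\varepsilon)|=0 .\tag{5.1}$$
Lemma 2.2, with $\tau=\omega$ and $\tau=3\omega$ respectively, shows that $X$ and $\int_0^1|\phi_\delta|\,d\delta$ are square integrable.

After $\rho_n$ and $\Phi_n(\varepsilon)$ are removed from (4.3), a centred $U$-statistic remains. Its kernel is bounded by $1+2/\varepsilon+X_j/L(\varepsilon)$ and is therefore square integrable. By Hoeffding's (1948) central limit theorem, $\sqrt n$ times this statistic has a centred normal limit with variance
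$$\sigma_\varepsilon^2=\operatorname{Var}\Big(h(\nu_W)+\int_\varepsilon^1\phi_\delta(X,W)\,d\delta\Big).$$
Dominated convergence gives $\sigma_\varepsilon^2\to\sigma_0^2<\infty$. Together with (5.1), this proves (ii) with variance $\sigma_0^2$. Clearly (ii) implies (iii).

Now assume that (iii) holds and (i) fails. Take $B$ from Theorem 5.1 and consider the laws $P_\xi$. By (4.6) and Theorem 4.1, $\|\xi-\xi'\|\le1/(4\sqrt n)$ implies $|G(\xi)-G(\xi')|\le Cr_n$. Hence $G$ is continuous on $\Xi$. For integers $K\ge1$, put
$$\Xi_K=\big\{\xi\in\Xi:\ P_\xi^n\big(\sqrt n\,|\tilde G_n-G(\xi)|>K\big)\le1/5\ \text{ for all }n\big\}.$$
These sets are closed, by Fatou's lemma and the continuity of $\xi\mapsto P_\xi^n$ in total variation. By (iii) they cover the complete metric space $\Xi$. Baire's theorem shows that some $\Xi_K$ contains a non-empty relatively open set $O$. Choose $\xi\in O$ vanishing on an interval $(0,a)$, which is possible because such functions are dense in $\Xi$.

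For small $a'\in(0,a)$, put
$$f=\omega_B'1_{(a',a)},\qquad \zeta=\frac{f}{4\sqrt n\,\|f\|}.$$
Since $f$ is bounded, $\xi+\zeta\in O$ for large $n$. By (4.6), under $P_\xi^n$ the estimator lies within $K/\sqrt n$ of both $G(\xi)$ and $G(\xi+\zeta)$ with probability at least $1-\frac15-\frac15-\frac12>0$. Therefore $G(\xi+\zeta)-G(\xi)\le2K/\sqrt n$.

Theorem 4.2 now gives $\|f\|/432-9\le8K$. But $\|f\|\to\infty$ as $a'\to0$, a contradiction. ∎

Statement (iii) asks for no uniformity in $P$. When the series diverges, every sequence of estimators thus fails to be root-$n$ consistent at some fixed law. In two cases the criterion reduces to a moment condition.

**Theorem 5.3.**

(i) *If $X$ is bounded, the conditions of Theorem 5.2 hold if and only if $E(1/X)<\infty$.*

(ii) *If $X$ is bounded away from zero, they hold if and only if $E(X^2\log^2X)<\infty$.*

*Proof.* By Hardy's inequality and $\omega'(s)\le\omega(s)/s$, the series converges exactly when $\omega'$ is square integrable near zero. We have
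$$\omega'(s)=T'(s)\Lambda(T(s)),\qquad\Lambda(t)=\int_{L(u)>t}\frac{du}{L(u)},\qquad T'(s)=Q(1-s)\ \text{ a.e.}$$

(i) Near zero, $T'$ is bounded above and below by positive constants. The condition is thus the finiteness of
$$\int_0^1\Lambda(t)^2dt=2\int_0^1\frac{u}{L(u)}\,du .$$
Since $\frac u2Q(u/2)\le L(u)\le uQ(u)$, this is equivalent to $\int_0^1du/Q(u)<\infty$.

(ii) Here $\Lambda(t)\asymp\log(1/t)$ near zero. Either condition implies $EX^2<\infty$, and then $s\le T(s)\le\sqrt{s\,EX^2}$. The criterion becomes $\int_0^1T'(s)^2\log^2(1/s)\,ds<\infty$. This implies the moment condition because $T'(s)\le1/s$. For the converse, split the integral according to whether $T'(s)\ge s^{-1/4}$. ∎

## 6. Applications to income and loss models

The following marginals occur in the examples and characterizations of Shifna and Sunoj (2026). All are doubling.

- The power law has $L(u)=u^\alpha$ and $T(\eta)\asymp\eta$. The case $\alpha=2$ is uniform.
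- The exponential law has $L(u)\asymp u^2$ and $T(\eta)=\eta\log(e/\eta)$.
- The Lomax law with tail index $p>1$ has $L(u)\asymp u^2$ and $T(\eta)\asymp\eta^{1-1/p}$.
- The Pareto law with tail index $p>1$ has $L(u)\asymp u$ and $T(\eta)=\eta^{1-1/p}$.

Substituting into (2.2), Theorem 4.3 and (3.1) gives Table 1.

**Table 1.** Minimax rates over $\mathcal P(F)$. In the last column, $\delta_n\le1/4$.

| Marginal of $X_1$ | Minimax rate for $G_{12}$ | Minimax risk for $L_{12}$ on $u_2\le1-\delta_n$ tends to zero iff |
|---|---|---|
| Power, $1<\alpha<2$ | $n^{-1/2}$ | $\delta_n\gg n^{-1/(2\alpha-1)}$ |
| Uniform on $(0,1)$ | $(\log n/n)^{1/2}$ | $\delta_n\gg n^{-1/3}$ |
| Power, $\alpha>2$ | $n^{-1/\alpha}$ | $\delta_n\gg n^{-1/(2\alpha-1)}$ |
| Exponential | $n^{-1/2}\log n$ | $\delta_n\gg(\log^2n/n)^{1/3}$ |
| Lomax, $p>1$ | $n^{-(p-1)/(2p)}$ | $\delta_n\gg n^{-(p-1)/(3p+1)}$ |
| Pareto, $p>2$ | $n^{-1/2}$ | $\delta_n\gg n^{-(p-1)/(p+1)}$ |
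| Pareto, $p=2$ | $(\log^3n/n)^{1/2}$ | $\delta_n\gg n^{-1/3}$ |
| Pareto, $1<p<2$ | $n^{-(p-1)/p}\log n$ | $\delta_n\gg n^{-(p-1)/(p+1)}$ |

These are worst-case rates over the dependence structure, and a particular joint model may be easier. The empirical estimators attain every entry.

The table shows that the upper tail alone does not determine the rate. Pareto and Lomax laws with $p=3$ have the same tail index, and for both the ordinary empirical Gini index is root-$n$ consistent. Their minimax rates for $G_{12}$ are $n^{-1/2}$ and $n^{-1/3}$ respectively. Among the bounded power laws, the exponent of the rate can be arbitrarily close to zero.
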